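# Exact relaxations and constrained convexity theorems in the exceptional and quaternionic Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a simple Euclidean Jordan algebra of degree $d$, the symmetric relaxation of a problem with at most $d$ homogeneous linear equations is exact for every objective. We ask which other strictly feasible systems of homogeneous equations have this property. For the exceptional 27-dimensional algebra we find all of them. We also treat a stronger property, for $k\ge1$: the rank-one solutions and the positive semidefinite solutions have the same image under every linear map to $\mathbf R^{k+1}$. The strictly feasible homogeneous systems with this property are classified in every simple Euclidean Jordan algebra.

## 1 Introduction

Let $V$ be a simple Euclidean Jordan algebra of degree $d$ and let $\mathcal T(V)$ be its manifold of primitive idempotents. Minimizing a quadratic form under homogeneous quadratic equations and a normalization amounts to minimizing a linear function over $L\cap\mathcal T(V)$, where $L$ is a linear subspace. The symmetric relaxation replaces $\mathcal T(V)$ by its convex hull.

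Faybusovich [F], extending rank estimates of Barvinok [B] and Pataki [P], proved that the relaxation is exact for all objectives when $\operatorname{codim}L\le d$. He also generalized the theorem of Dines [D]: a linear map to $\mathbf R^{d+1}$ takes the same values on the cone over $\mathcal T(V)$ as on the whole cone of squares. These results count the equations and ignore their structure. Our aim is to determine the subspaces $L$ for which the conclusions hold.

Over the reals, exactness for all objectives is described by the work of Blekherman, Smith, Sinn and Velasco [BSV1, BSV2]. Hildebrand [H1] classified the real cases of order at most four, and [AKW] treats inequalities. Topological conditions for hidden convexity appear in [CDRS, LT]. For the two cases that were new in [F], the quaternionic algebras and the exceptional algebra, we know only of sufficient conditions and examples [F, H1, H2].

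We assume throughout that $L$ contains a positive definite element. Theorem 1 lists all subspaces of the exceptional algebra for which the relaxation is always exact. No smoothness or irreducibility of the solution set is assumed. For instance, nine independent equations give an exact relaxation precisely when the cubic determinant vanishes on their span and they do not all lie in one subalgebra of rank two. Theorems 1 and 2 together list, in all simple algebras, the subspaces on which the theorem of Dines survives. Quaternionic systems of order at least four that are exact, but lack this stronger property, are not classified here.

The method is to project from the tangent space at a solution, as in the study of Severi varieties [Z]. This produces a quadratic map between spheres (compare [Yi]), from which we reconstruct $L$. Section 2 fixes notation and Section 3 develops the projection. Section 4 treats the exceptional algebra and Section 5 the quaternionic ones. Section 6 restates the results for quadratic forms.

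## 2 Jordan-algebraic concepts

We use [FK] for Jordan algebras and [Ba, Ha] for octonions and spinors.

- $V=\mathrm{Herm}(n,\mathbf F)$, where $\mathbf F=\mathbf H$, or $\mathbf F=\mathbf O$ and $n\le3$.
- $\Omega$ is the cone of positive definite elements and $G$ is its group of linear automorphisms. Equivalence and changes of coordinates refer to $G$.
- Primitive idempotents are called *points* and are identified with their rays.
- For $M\in\bar\Omega$, $V_M$ is the span of the face generated by $M$. It is the image of the quadratic representation $P(M)$. If $M$ has rank two, $V_M$ is called a *line*.
- $L$ denotes a linear subspace **meeting $\Omega$**. We put $L_+=L\cap\bar\Omega$ and $X=X(L)=L\cap\mathcal T(V)$. The face of $L_+$ generated by $M$ has dimension $\dim(L\cap V_M)$.

The Peirce decomposition at $x_0=\operatorname{diag}(1,0,\dots,0)$ writes a matrix as $(\xi,s,w)$. Here $\xi$ is the corner entry, $s\in S=\mathbf F^{n-1}$ is the rest of the first row, and $w\in U=\mathrm{Herm}(n-1,\mathbf F)$. Put $h(s)=s^*s$. For a point $w$ of $U$, the *fibre*
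$$S_w=\{s: h(s)\in\mathbf R_+w\}$$
is a subspace of dimension $d=\dim\mathbf F$. Distinct fibres meet only in $0$. The kernel of $dh$ at $s\ne0$ is the orthogonal complement of $s$ in its fibre.

The points other than $x_0$ are the rays of $(|s|^2,s,w)$, with $w$ a point and $s\in S_w$. We say that they *lie over* $w$. They belong to the line $\mathbf Rx_0\oplus S_w\oplus\mathbf Rw$. The points with $\xi\neq0$ can also be written $(1,s,h(s))$. For $\eta\in S$, the group $G$ contains the *shear* and the *translation*
$$(\xi,s,w)\mapsto(\xi+2\langle\eta,s\rangle+\langle\eta,\eta w\rangle,\ s+\eta w,\ w),$$
$$(\xi,s,w)\mapsto(\xi,\ s+\xi\eta,\ w+s^*\eta+\eta^*s+\xi h(\eta)).$$

The subgroup of $G$ preserving the Peirce decomposition makes $h$ equivariant up to scale. For $\mathbf F=\mathbf H$ it acts on $S$ by $s\mapsto qsg$, with $q\in\mathbf H\setminus0$ and $g\in GL(n-1,\mathbf H)$. The fibres are then the spaces $\mathbf Hs$.

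For $\mathbf F=\mathbf O$ and $n=3$ we write $\mathbf O=\mathbf H\oplus\mathbf H\omega$, with
$$(p+q\omega)(r+t\omega)=(pr-\bar tq)+(tp+q\bar r)\omega .$$
We use the following standard facts.

- The points of $U$ are $w(b)=\begin{pmatrix}1&b\\ \bar b&|b|^2\end{pmatrix}$ and $w_\infty=\operatorname{diag}(0,1)$. Their fibres are $\{(u,ub)\}$ and $0\oplus\mathbf O$. With $\tilde w$ the adjugate, $S_w=\{s:s\tilde w=0\}$ and $(sw)\tilde w=\det(w)s$.
- $\det(\xi,s,w)=\xi\det w-\langle h(s),\tilde w\rangle$. Its gradient $M^\#$ vanishes at elements of rank one. If $M$ has rank two and nonzero eigenvalues $\lambda,\mu$, then $M^\#=\lambda\mu x$, where $x$ is the unique point with $M\circ x=0$.
- A point and a line not containing it can be moved to $(x_0,U)$. If the point is already $x_0$, a shear suffices.
- The stabilizer of $(x_0,U)$ contains scalings and $\mathrm{Spin}(9,1)$, which acts on $U$ as the Lorentz group. It moves any two nonzero vectors in distinct fibres to $(1,0),(0,1)$. It contains $\operatorname{Aut}\mathbf O$, the maps $(u,v)\mapsto(u,v+ub)$, and extensions of the maps $s\mapsto qsg$ of $\mathbf H^2$.
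- $G$ contains $SL(3,\mathbf H)$, preserving $\mathrm{Herm}(3,\mathbf H)$ and its orthogonal complement. It acts on the complement as on $\mathbf H^3$, the three off-diagonal entries being the coordinates [Yo].

For real subspaces $A,B\subset\mathbf O$ put
$$W(B)=\{w\in U:\text{the off-diagonal entry of $w$ lies in }B\},$$
$$L(A,B)=\{M:m_{12}\in A,\ m_{13},m_{23}\in B\},\qquad A(B)=\{a:aB\subset B\}.$$
If $B\ne0$ and $A(B)\ne\mathbf R$, then $B$ is a left module over a copy of $\mathbf C$. Keeping $(1,0)$ fixed, we can arrange $1\in B$, or $1\in B^\perp$ when $\dim B=6$. Then $(A(B),B)$ becomes one of
$$(\mathbf C,\mathbf C),\quad(\mathbf H,\mathbf H),\quad(\mathbf C,\mathbf C^\perp),\quad(\mathbf O,\mathbf O).\tag{1}$$

## 3 Facial structure and tangential projection

Let $k\ge0$. We call $L$ *$k$-exact* if
$$\dim(L\cap V_M)\ge k+2\quad\text{for all }M\in L_+\text{ of rank at least two.}$$
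*Exact* means $0$-exact. It says that $X$ generates the convex cone $L_+$, that is, the relaxation has the correct value for every objective. For an exact $L$, it suffices to test $k$-exactness in rank two. A subspace of codimension $j\le k$ in a $k$-exact space is $(k-j)$-exact.

**Proposition 1** *$L$ is $k$-exact if and only if $N(\{0\}\cup\mathbf R_+X)=N(L_+)$ for every linear map $N:V\to\mathbf R^{k+1}$.*

**Proof** A nonempty set $L_+\cap N^{-1}(b)$ has an extreme point. This point generates a face of $L_+$ of dimension at most $k+1$, so it has rank at most one if $L$ is $k$-exact.

Conversely, suppose that $M$ violates the definition. Choose linear functions $g_1,\dots,g_k$ whose common zero set in $L\cap V_M$ is $\mathbf RM$. Let $c\ge0$ be a linear function exposing the face of $M$. It is positive on the compact set $X\cap\{g=0\}$. For small $\varepsilon>0$ and $N=(c-\varepsilon\operatorname{tr},g)$, the value $N(M)$ is not attained in rank at most one. ⋄

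Given $x\in X$, move it to $x_0$. Let $T=L\cap S$ and let $W$ be the projection of $L$ to $U$. There is a linear map $\varphi:W\to S$, unique modulo $T$, such that
$$L=\{(\xi,s,w):w\in W,\ s\in\varphi(w)+T\}.$$
We call $(T,W,\varphi)$ the *data* of $L$ at $x$. Note that $\dim L=1+\dim T+\dim W$, and that a shear adds $w\mapsto\eta w$ to $\varphi$. A point $y\in X$ over $w\in X(W)$ exists exactly when
$$\varphi(w)\in S_w+T,\tag{2}$$
and in that case
$$\dim(L\cap V_{x+y})=2+\dim(T\cap S_w).\tag{3}$$
The data are *full* if (2) holds on a dense subset of $X(W)$. The point $x$ is *regular* if $X$ is an analytic manifold near $x$ with tangent space $T$.

**Lemma 1** *If $X$ has dimension at least $\dim T$ in every neighbourhood of $x$, then $x$ is regular. If $x$ is regular, so are nearby points of $X$. Moreover, each ray $h(t)$, $t\in T\setminus0$, is then a limit of projections of points of $X$ tending to $x$. In particular $h(T)\subset W$.*

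**Proof** Extend $\varphi$ linearly to $U$. In the chart $(1,s,h(s))$, the set $X$ lies near $x$ in the connected analytic manifold $s-\varphi(h(s))\in T$, whose tangent space is $T$. An analytic subset of full dimension is the whole manifold. Openness follows from the upper semicontinuity of $\dim T$. For the last claims use a curve in $X$ with tangent $t$. ⋄

**Proposition 2** *Let $L$ be $k$-exact and let $X$ be an analytic manifold near $x$. Then $x$ is regular, the data are full, $W$ is $k$-exact, and $\dim(T\cap S_w)\ge k$ for all $w\in X(W)$.*

**Proof** Let $f\in V$ be orthogonal to $x$ and to the tangent space of $X$. Then $\langle f,y\rangle=O(|y-x|^2)$ on $X$. Since $\langle e-x,y\rangle=|y-x|^2/2$, where $e$ is the identity, $f+\lambda(e-x)$ is nonnegative on $X$ for large $\lambda$. It therefore belongs to the dual cone of $L_+$, which is $\bar\Omega+L^\perp$. Its summand in $\bar\Omega$ is orthogonal to $x$, so it lies in $U$. Hence $f\perp T$, which proves regularity.

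The projection of $L_+$ contains every positive definite element of $W$, because $\xi$ can be taken large. Thus the closure of the projection of $X\setminus\{x\}$, a compact set of points, generates $W_+$. So $W$ is exact and the data are full. A line through points over distinct $w,w'$ projects isomorphically onto the line through $w,w'$. This and (3) give the remaining inequalities on dense sets, and semicontinuity extends them. ⋄

We call $L$ *split* if, in suitable coordinates, $L=\mathbf Rx_0\oplus T\oplus W$ with $W$ exact and $h(T)\subset W$.

**Proposition 3** *A split space is exact. It is $k$-exact if $W$ is $k$-exact and $\dim(T\cap S_w)\ge k$ for all $w\in X(W)$.*

**Proof** If $(\xi,s,w)\in L_+$ and $\xi>0$, subtracting $(\xi,s,h(s)/\xi)$ leaves an element of $W_+$. So $L$ is exact. A face of rank two either lies in $W$ or contains a point $(1,t,h(t))$. Translation by $-t$ preserves $L$ and moves this point to $x_0$, so (3) applies. ⋄

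**Lemma 2** *Let $T\subset\mathbf H^2$ be a real subspace, not contained in a fibre, on which a nonzero Hermitian form vanishes. Then $T$ is equivalent to $\mathbf C^2$ or to $\mathbf R\oplus B$ for some $B\subset\mathbf H$.*

**Proof** The form is indefinite, so we may take it to be $|u|^2-|v|^2$. Then $T$ lies in the graph of an isometry, $v=aub$ or $v=a\bar ub$. Right multiplications reduce these to $v=au$ with $a\notin\mathbf R$, and to $v=\bar u$. The first graph is a left module over $\mathbf R[a]$, so it is equivalent to $\mathbf C^2$. The second is $\mathbf R\oplus\operatorname{Im}\mathbf H$ in the coordinates $u\pm v$. A proper subspace of $\mathbf C^2$ not in a fibre is equivalent to $\mathbf R\oplus\mathbf R$ or $\mathbf R\oplus\mathbf C$. Finally, a subspace with real first coordinate, not identically zero, becomes $\mathbf R\oplus B$ after a map $(u,v)\mapsto(u,v+ub)$. ⋄

## 4 The exceptional algebra

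In this section $V=\mathrm{Herm}(3,\mathbf O)$. We write $\dim W=\beta+2$, so that $X(W)$ is a sphere of dimension $\beta$. The following split spaces, and spaces equivalent to them, are called *basic*.

- The spaces $L(A(B),B)$ with $B\ne0$. Their *index* is $\alpha=\dim A(B)$. By (1), those of index greater than one are $V$ (index 8), $\mathrm{Herm}(3,\mathbf H)$ (index 4), and $\mathrm{Herm}(3,\mathbf C)$ and $L(\mathbf C,\mathbf C^\perp)$ (index 2).
- The split spaces with $\beta=7$, $\dim T=8$ and $\dim(T\cap S_w)$ odd for all $w\in X(W)$. Their index is $\alpha=1$.

A basic space has dimension $\alpha+2\beta+3$ and is $\alpha$-exact by Proposition 3. Let $w_\omega\in U$ have zero diagonal and off-diagonal entry $\omega$.

**Theorem 1** *A subspace $L\subset\mathrm{Herm}(3,\mathbf O)$ meeting $\Omega$ is exact if and only if, up to equivalence, one of the following holds.*

*(A) $L$ is split.*

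*(B) $L$ has codimension at most $\alpha$ in a basic space of index $\alpha$.*

*(C) $\dim L^\perp=9$, the determinant vanishes on $L^\perp$, and $L^\perp$ lies in no line.*

*(D) There are a 5-dimensional real subspace $T\subset\mathbf H^2$ and a real linear map $\sigma=(\sigma_1,\sigma_2):W(\mathbf H)\to\mathbf H^2$ with $\sigma(w)w\in T$ for all $w$, such that*
$$L=\{(\xi,\ t+(-\sigma_2(w)\omega,\ \sigma_1(w)\omega),\ w+\lambda w_\omega):\ \xi,\lambda\in\mathbf R,\ t\in T,\ w\in W(\mathbf H)\}.$$

*(E) $L=L(A,\mathbf H+\mathbf R\omega)$ with $\mathbf R\subset A\subset\mathbf H$.*

*For $k\ge1$, $L$ is $k$-exact if and only if it has codimension at most $\alpha-k$ in a basic space of index $\alpha$.*

**Remark** The bound of [F] is case (B) with basic space $V$. The cones of the spaces $L(A(B),B)$ are familiar from the theory of homogeneous cones [V]. In (D), if $r_1,r_2,r_3$ span the orthogonal complement of $T$ in $\mathbf H^2$, one can take $\sigma(w)=\sum_{\rm cyclic}\operatorname{Im}(r_1wr_2^*)\,r_3$. The families overlap.

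We need six lemmas.

**Lemma 3** *Let $\beta\ge0$ and let $\psi:W\to S$ be linear, with $\psi(w)\in S_w$ for all $w\in X(W)$. Then $\psi(w)=\eta w$ for some $\eta\in S$.*

**Proof** Subtract a map $w\mapsto\eta w$ so that $\psi(w_0)=0$ for some positive definite $w_0\in W$. Each ray of $X(W)$ contains a $w$ such that $w'=w_0-w$ spans another such ray. Then $\psi(w)=-\psi(w')\in S_w\cap S_{w'}=0$. ⋄

**Lemma 4** *Suppose that $T\subset S$ lies in no fibre and that $h(T)$ spans a space of dimension at most 8. In suitable coordinates one of the following holds:*

- *$T=\mathbf R\oplus B$ or $T=\mathbf C^2$;*
- *$T\subset\mathbf H^2$ and $h(T)$ spans $W(\mathbf H)$;*
- *$T\subset\mathbf C\oplus\mathbf C^\perp$ and $h(T)$ spans $W(\mathbf C^\perp)$.*

**Proof** Enlarge the span of $h(T)$ to an 8-dimensional space $W$, which we may assume contains the identity of $U$. A suitably scaled orthogonal basis of $W^\perp$ acts on $S$ by anticommuting symmetric involutions $P_1,P_2$. For the complex structure $P_1P_2$, the form $\langle P_1s,s'\rangle-i\langle P_2s,s'\rangle$ is complex bilinear and nondegenerate.

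The space $T$ is isotropic, so it lies in a maximal isotropic subspace $T'$, of complex dimension 4. The fibres over $X(W)\cong\mathbf S^6$ form a connected family of maximal isotropic subspaces. Hence $\dim_{\mathbf C}(T'\cap S_w)$ has constant parity.

Suppose the parity is odd. The map $\mathbf{CP}^3\to\mathbf S^6$ induced by $h$ is onto and cannot be a homeomorphism. So one fibre meets $T'$ in complex dimension 3, and the others meet it in complex dimension 1. We may assume $T'=A\oplus B$ with $1\in A$ and $\dim B=6$. Then $W=W(B)$ and $A\subset A(B)$, so $T'$ is equivalent to $\mathbf C\oplus\mathbf C^\perp$ by (1).

Suppose the parity is even. Every nonzero intersection then has real dimension 4. We may assume $T'=A\oplus B$ with $1\in A$ and $\dim A=\dim B=4$. The fibres through $(1,b)$, $b\in B$, show that $AB\subset B$. So $T'$ is equivalent to $\mathbf H^2$.

If $T\subset\mathbf H^2$, Lemma 2 finishes the proof. Let $T\subset\mathbf C\oplus\mathbf C^\perp$. If its first coordinates span a real line, it is equivalent to some $\mathbf R\oplus B$. Otherwise
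$$T=\{(u,\ ua+\bar ub+v):u\in\mathbf C,\ v\in B_0\},$$
and we can make $a=0$. If $\mathbf Cb+\mathbf CB_0\neq\mathbf C^\perp$, then $T$ lies in a copy of $\mathbf H^2$ by (1).

If equality holds, then $B_0\ne0$. Suppose that a linear function on $W(\mathbf C^\perp)$, written on $h(u,u')$ as $\rho|u|^2+\rho'|u'|^2+\langle c,\bar uu'\rangle$, vanishes on $h(T)$. Putting $u=0$ gives $\rho'=0$. The terms linear in $v$ give $c\perp\mathbf CB_0$. The remaining terms give $\rho=0$ and $c\perp\mathbf Cb$. So the function is zero. ⋄

**Lemma 5** *Suppose that $L$ has full data with $W=W(B)$, $T\subset A(B)\oplus B$ and $1\le\beta\le7$. Then $L$ lies in a basic space with the same $\beta$.*

**Proof** Enlarge $L$ so that $T=A(B)\oplus B$, and put $\alpha=\dim A(B)$. Write $\varphi=(\varphi_1,\varphi_2)$. Condition (2) gives
$$\varphi_1(w(b))\,b-\varphi_2(w(b))\in B\qquad(b\in B).$$
The cubic terms show that $\varphi_1(w_\infty)\in A(B)$. Thus (2) holds at $w_\infty$. By (3), the line $\Lambda$ over $w_\infty$ meets $L$ in dimension $\beta+2$.

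Over a general $w(b)$ the points of $X$ form an affine space of dimension $\alpha\ge1$, and they tend to $x$ as $|s|\to\infty$. So $x$ is regular by Lemma 1. Choose a nearby point $x'\in X$ outside $\Lambda$, with data $(T',W',\varphi')$. Then $\dim T'=\alpha+\beta$, and counting dimensions gives
$$L=\mathbf Rx'\oplus T'\oplus(L\cap\Lambda).$$
Hence $L$ is split at $x'$.

Apply (3) at both ends of the line through $x$ and $x'$. It shows that $T'$ meets some fibre in dimension exactly $\alpha$. At a nonzero vector of this intersection $dh|_{T'}$ has rank $\beta+1$, so $h(T')$ spans $W'$. For $\beta\le6$, Lemma 4 now places $L$ in some $L(A(B'),B')$ with $\dim B'=\beta$. For $\beta=7$ we have $\alpha=1$. The space $T'$ and the fibres over $X(W')$ are maximal isotropic for a form of signature $(8,8)$, so all their intersections are odd. Thus $L$ is basic. ⋄

**Lemma 6** *Suppose that $L$ has full data with $\beta=7$, $\dim T=8$, $h(T)\subset W$, and $\dim(T\cap S_w)$ odd for all $w\in X(W)$. Then $L$ is basic.*

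**Proof** If some intersection has dimension 7, then $T=\mathbf R\oplus B$ and $W=W(B)$ in suitable coordinates, and Lemma 5 applies. So assume that the dimensions are 1, 3 or 5. The general one is 1, since $\dim T=8$ and $\beta=7$.

We first show that $Y=\{h=0\}\subset\mathbf P(T_{\mathbf C})$ has complex dimension at most 3. If $h(t+it')=0$ with $t,t'$ real, then $t,t'$ are orthogonal vectors of equal length in one real fibre. The 3-dimensional intersections give disjoint planes in a proper algebraic subset of $\mathbf{RP}^7$. They therefore form a family of real dimension at most 4, and each contributes a conic to $Y$. There is at most one 5-dimensional intersection, and it contributes a quadric threefold. Hence $\dim_{\mathbf R}Y\le6$.

Let $Q\subset\mathbf P(W_{\mathbf C})$ be the smooth 7-dimensional quadric $\det w=0$. The spaces $S_w=\{s:s\tilde w=0\}$ form a bundle $\mathcal S$ of rank 8 on $Q$. They and $T_{\mathbf C}$ are maximal isotropic for the form defined by $W^\perp$, so $\dim(T_{\mathbf C}\cap S_w)$ remains odd. Let $Z\subset Q$ be the locus where this dimension is at least 3.

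Consider the pairs $([t],[w])$ with $t\in T_{\mathbf C}\cap S_w$. Those with $h(t)\ne0$ form the graph of $h$, which is irreducible of dimension 7 and dominates $Q$. For $[t]\in Y$ the admissible $w$ form a linear subspace of $Q$, of dimension at most 3. Therefore the pairs over $Z$ form a set of dimension at most 6, and $\dim Z\le4$.

On $Q\setminus Z$ the map $T_{\mathbf C}\otimes\mathcal O\to(S_{\mathbf C}\otimes\mathcal O)/\mathcal S$ has constant rank 7. Its kernel is a line bundle, hence the restriction of some $\mathcal O(j)$. By fullness, $\varphi$ defines a section of its image twisted by $\mathcal O(1)$. Removing a set of codimension at least 3 from a smooth variety does not change $H^0$ or $H^1$ of a vector bundle [Hs]. Since $H^1(Q,\mathcal O(j+1))=0$, the section lifts to a linear map $\tau:W_{\mathbf C}\to T_{\mathbf C}$. Lemma 3 applies to $\varphi-\operatorname{Re}\tau$. Thus a shear makes $\varphi=0$ modulo $T$. ⋄

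The next argument is the prolongation property of the third fundamental form; see [GH].

**Lemma 7** *Let $x$ be regular, and let $\dim\operatorname{span}h(T)$ and the maximal rank of $dh|_T$ be constant near $x$. Suppose that every nonzero intersection of $T$ with a fibre has dimension at least two. Then near $x$ the set $X$ lies in*
$$L_1=\{(\xi,s,w)\in L:w\in\operatorname{span}h(T)\}.$$

**Proof** The hypothesis on intersections says that $dh|_T$ is nowhere injective, so it persists near $x$. Let $p$ be a local parametrization of $X$. Its derivatives of order at most two span spaces $O$ of constant dimension, and $O=L_1$ at $x$. Let $f$ be a smooth section of $O^\perp$. Then $\partial_af$ is orthogonal to $\mathbf Rx\oplus T$, and
$$C(a,b,c):=\langle f,\partial_a\partial_b\partial_cp\rangle=-\langle\partial_af,\partial_b\partial_cp\rangle .$$
So $C(a,z,z)$ is a linear function of $h(z)$. Every $t\in T$ is a sum $z+\bar z$ with $z\in T_{\mathbf C}$ and $h(z)=0$. Expanding gives $C(t,t,t)=0$. The same holds at all nearby points, so $O$ is constant. ⋄

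**Lemma 8** *If $L$ has a regular point with full data, $T\ne0$ and $\beta\ge1$, then $L$ is exact.*

**Proof** Let $X_1$ be a small connected neighbourhood of $x$ in $X$. Let $X_2\subset X$ be a connected analytic manifold that projects submersively to $X(W)$. The sums $\lambda x'+\mu y$, with $x'\in X_1$ and $y\in X_2$, fill a set of dimension $(1+\dim T)+(1+\beta)=\dim L-1$. Its Zariski closure is defined by an irreducible factor $f$ of $\det|_L$.

We claim that $\deg f=3$. Take $y,y'\in X_2$ over distinct points. Then $\det(\lambda x+\mu y+\nu y')$ is a nonzero multiple of $\lambda\mu\nu$, and $f$ vanishes for $\mu=0$ and for $\nu=0$. If the claim fails, $f$ is quadratic and $\det|_L=fg$ with $g(x)\neq0$. It follows that $df$ vanishes at all $x'\in X$ near $x$, hence at $x+x'$. So $(x+x')^\#$ is orthogonal to $L$. For $x'\ne x$ this is a nonzero element of $\bar\Omega$, which contradicts $L\cap\Omega\ne\emptyset$.

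Thus every $M\in L_+$ of rank two is a limit of sums $M'$ of two rank-one elements of $L_{\mathbf C}$. Near $M$ these sums have rank two, and the 10-dimensional image of $P(M')$ contains both summands. Semicontinuity gives $\dim(L\cap V_M)\ge2$. In rank three the condition is clear. ⋄

**Proof of Theorem 1**

*Sufficiency.* Cases (A) and (B), including the statement for $k\ge1$, follow from Proposition 3.

In case (C), every nonzero $D\in L^\perp$ is indefinite of rank two. Differentiating $\det=0$ gives $D^\#\in L$, so $-D^\#$ spans a point $x(D)\in X$. Choose $D_0$ where this map has maximal rank. We may assume that $x(D_0)=x_0$ and that $W$ contains the identity of $U$. Put $N=L^\perp\cap U$ and $p=\dim N$, so that $1\le p\le8$. The projection $R$ of $L^\perp$ to $S$ has dimension $9-p$, and $T=R^\perp$.

At $D\in N\setminus0$ the differential of $x(\cdot)$ has image $RD$. By the constant rank theorem this space does not depend on $D\in N$ near $D_0$. By linearity it does not depend on $D\in N\setminus0$. Hence $R$ carries $p-1$ anticommuting complex structures. So $9-p$ is divisible by 2 if $p\ge2$, by 4 if $p\ge3$, and by 8 if $p\ge5$. This forces $p=1$.

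Thus $\beta=7$, $\dim T=8$, and $x_0$ is regular by Lemma 1. If some fibre over $X(W)$ is complementary to $T$, then (2) holds generically. Otherwise every such fibre meets $T$, and the data are full by Lemma 1. In both cases Lemma 8 applies.

For (D), let $w\in W(\mathbf H)$ be positive definite with $\det w=\lambda^2$, and let $s',\sigma\in\mathbf H^2$. The multiplication rule in $\mathbf O$ gives
$$s'+(-\sigma_2\omega,\sigma_1\omega)\in S_{w+\lambda w_\omega}\iff\sigma w=\lambda s'.\tag{4}$$
So the data at $x_0$ are full, with $s'=\sigma(w)w/\lambda$. If $\sigma(w)w$ vanishes at all points of $W(\mathbf H)$, it equals $\det(w)t_0$ for some $t_0\in T$. Then $s'=\lambda t_0$ is linear, and $L$ is split by Lemma 3. Otherwise, letting $\lambda\to0$ gives a 5-dimensional set of points accumulating at $x_0$. Lemmas 1 and 8 apply.

In case (E), real rotations of the first two coordinates preserve $L$. Given $M\in L_+$, rotate so that $m_{13}\in\mathbf H$. If $m_{11}>0$, the rank-one matrix with the same first row lies in $L$, and subtracting it leaves an element of $W(\mathbf H+\mathbf R\omega)_+$. If $m_{11}=0$, $M$ is already such an element. So $L$ is exact.

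*Necessity.* Let $L$ be exact. Choose $x$ where $X$ is a manifold of maximal dimension and the two ranks in Lemma 7 are locally constant. By Proposition 2, $x$ is regular and the data are full. Over a suitable open dense subset of $X(W)$, the points of $X$ form a manifold $X_2$, open in $X$, of dimension at least $\beta$. Thus
$$\dim T\ge\beta,\qquad\dim L\ge2\beta+3.$$
Consequently (B) holds whenever $L$ lies in a basic space with the same $\beta$. This settles $\beta=8$. We consider the remaining cases in turn.

(i) Let $\beta=0$. Then $X$ is the union of two spheres, lying in two lines through $x$. Since $X$ is a manifold at $x$, one of them is a pair $\{x,y\}$. So $L$ is split at $y$, with tangent space zero.

(ii) Let $\beta=7$. The space $T$ is isotropic for a form of signature $(8,8)$, and the fibres over $X(W)$ belong to one family of maximal isotropic subspaces. If $T$ lies in a member $T'$ of the other family, Lemma 6 applies to $L+T'$. This is always so when $\dim T=7$.

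Otherwise $\dim T=8$ and $\dim L^\perp=9$. Every $x'\in X$ near $x$ then has $\beta=7$, so some nonzero $D\in L^\perp$ satisfies $D\circ x'=0$. Such a $D$ has rank two and determines $x'$. These elements fill a 9-dimensional subset of $L^\perp$, which gives (C).

From now on $1\le\beta\le6$. Lemma 5 applies if $\dim T=1$. By Lemma 4 it also applies if $T$ is equivalent to some $\mathbf R\oplus B_0$, or if $h(T)$ spans $W$. Three cases are left.

(iii) Let $T$ lie in a fibre, with $\dim T\ge2$. By Lemma 7, $X$ lies near $x$ in a line $\Lambda$. By (3), $\dim(L\cap\Lambda)=\dim T+2$. Take $y\in X_2\setminus\Lambda$. It is regular, and its tangent space $T'$ has dimension at least $\beta$. Counting dimensions gives $L=\mathbf Ry\oplus T'\oplus(L\cap\Lambda)$. This is (A).

(iv) Let $T\subset\mathbf H^2$, $\dim T=5$ and $W=W(\mathbf H+\mathbf R\omega)$. A shear makes $\varphi(w_\omega)=0$. On $W(\mathbf H)$ write $\varphi=\varphi'+(-\sigma_2\omega,\sigma_1\omega)$, with $\varphi',\sigma$ taking values in $\mathbf H^2$. By (2) and (4), $\sigma(w)w-\lambda\varphi'(w)\in T$ whenever $w$ is positive definite and $\lambda^2=\det w$. Using both signs of $\lambda$ gives $\varphi'(w)\in T$ and $\sigma(w)w\in T$. This is (D).

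(v) Let $T\subset\mathbf K^2$ with $\mathbf K=\mathbf C$ or $\mathbf H$ and $\dim T\ge\dim\mathbf K+2$. Here $W=W(\mathbf K\oplus B_1)$, where $B_1\subset\mathbf K^\perp$ has dimension 1 or 2.

By Lemmas 7 and 1, condition (2) holds on a dense subset of $X(W(\mathbf K))$. The fibres over this sphere are sums of their intersections with $\mathbf K^2$ and $(\mathbf K^\perp)^2$. So Lemma 3 applies to the $(\mathbf K^\perp)^2$-component $\varphi''$ of $\varphi$ on $W(\mathbf K)$. After a shear, $\varphi''=(p(b_1),q(b_1))$ depends only on the $B_1$-component $b_1$ of the off-diagonal entry.

We claim that $p(b_1),q(b_1)\in\mathbf Kb_1$. For $\mathbf K=\mathbf H$ this is automatic. For $\mathbf K=\mathbf C$, condition (2) at $w(c+b_1)$, $c\in\mathbf C$, says that
$$q(b_1)-p(b_1)c-p(b_1)b_1\in\mathbf C+\mathbf Cb_1 .$$
Varying $c$ proves the claim.

Suppose that $\dim B_1=1$, or that $\mathbf K=\mathbf C$ and $B_1$ is not a complex line. By linearity $p$ and $q$ are then left multiplications by constants in $\mathbf K$. A shear with $\eta\in\mathbf K^2$ removes them. For $b\notin\mathbf K$ we have $S_{w(b)}\cap\mathbf K^2=0$, so (2) gives $\varphi=0$ modulo $T$. This is (A).

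If $\mathbf K=\mathbf C$ and $B_1$ is a complex line, then $\mathbf C+B_1$ is a quaternion algebra. So $L$ is an 11-dimensional subspace of a copy of $\mathrm{Herm}(3,\mathbf H)$. This is (B).

There remains $\mathbf K=\mathbf H$, $\beta=6$. Now $L$ projects onto a real plane in the complement of $\mathrm{Herm}(3,\mathbf H)$. Using $SL(3,\mathbf H)$, we can arrange that this plane lies in the entry $(2,3)$, or that it is spanned by $\omega$ in the entries $(1,3)$ and $(2,3)$. We may assume that $X_2$ misses $\mathrm{Herm}(3,\mathbf H)$. Observe that a point with $m_{12},m_{13}\in\mathbf H$ and $m_{23}\notin\mathbf H$ has $m_{11}=0$.

In the first situation $X_2$ therefore lies in a line. This line misses $x$, because $X_2$ projects onto an open subset of $X(W)$. In the coordinates at $x$, a shear moves the line to $U$ and makes $\varphi=0$ modulo $T$. This is (A).

In the second situation put $B=\mathbf H+\mathbf R\omega$, so that $L\subset L(\mathbf H,B)$. A real rotation of the first two coordinates puts any given point of $X_2$ in the position just described. Hence $X_2\subset L(\mathbf R,B)$. The points of $L(\mathbf R,B)$ form a 6-dimensional paraboloid $(1,t,h(t))$, $t\in\mathbf R\oplus B$, together with a 5-sphere. So $X_2$ contains an open part of the paraboloid and spans $L(\mathbf R,B)$. Thus $L(\mathbf R,B)\subset L\subset L(\mathbf H,B)$, which is (E).

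Finally let $L$ be $k$-exact with $k\ge1$. By Proposition 2, $\beta\ge1$, $h(T)$ spans $W$, and $\dim T\ge\beta+k$. If $\beta=7$, then $\dim T=8$ and the general fibre meets $T$ in dimension one, so Lemma 6 applies. If $\beta\le6$, Lemmas 4 and 5 apply. If $\beta=8$, take $V$. In each case $L$ lies in a basic space with the same $\beta$, and $\dim L\ge k+2\beta+3$ bounds its codimension by $\alpha-k$. ⋄

## 5 The quaternionic algebras

For a real subspace $E\subset\mathbf H^n$ that spans $\mathbf H^n$ over $\mathbf H$, let $L[E]$ be the span of the matrices $z^*z$, $z\in E$. Let $\mathbf P(E)$ be the corresponding set of points. Call a real subspace $T_0$ *large* if it has codimension at most 3 in some $\mathbf H^r$, or codimension at most 1 in some $\mathbf C^c\oplus\mathbf H^r$.

**Theorem 2** *Let $n\ge2$. A subspace $L\subset\mathrm{Herm}(n,\mathbf H)$ meeting $\Omega$ is 1-exact if and only if, up to equivalence, one of the following holds.*

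*(a) $L$ has codimension at most 3.*

*(b) $L$ has codimension at most 1 in $L[\mathbf C^c\oplus\mathbf H^{n-c}]$, where $c\ge2$.*

*(c) $L=L[\mathbf R^m\oplus T_0]$, where $m\ge1$ and $T_0$ is large.*

*(d) $n\ge4$ and $L$ is defined by the seven equations*
$$\operatorname{Im}m_{12}=\operatorname{Im}m_{34},\qquad\operatorname{Re}m_{13}=\operatorname{Re}m_{14}=\operatorname{Re}m_{23}=\operatorname{Re}m_{24}=0.\tag{5}$$

*For $k\ge2$, $L$ is $k$-exact if and only if it has codimension at most $4-k$, or $k=2$ and $L$ is equivalent to some $L[\mathbf C^c\oplus\mathbf H^{n-c}]$.*

**Remark** The algebras $\mathrm{Herm}(n,\mathbf R)$ and $\mathrm{Herm}(n,\mathbf C)$ are subspaces of $\mathrm{Herm}(n,\mathbf H)$, with the same notions of positivity and rank. In an algebra of rank two, $k$-exactness just means $\dim L\ge k+2$. So for $k\ge1$, Theorems 1 and 2 cover all simple Euclidean Jordan algebras.

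**Proof** *Sufficiency.* The whole algebra is 4-exact. Proposition 3 shows inductively that $L[\mathbf C^c\oplus\mathbf H^r]$ is 2-exact and that the spaces (c) are 1-exact. In both cases the set of points of $L[E]$ is $\mathbf P(E)$. This also gives (a) and (b).

In case (d), faces of rank at least three have dimension at least $15-7$. Let $M\in L_+$ have rank two. If its leading $4\times4$ block has rank at most one, then $V_M\subset L$. So we may assume $n=4$.

The equations (5) are preserved by $SL(2,\mathbf R)$ acting on either pair of coordinates, and by interchanging the pairs. They are also preserved by
$$(z_1,z_2,z_3,z_4)\mapsto(z_1-z_4\gamma,\ z_2,\ z_3+z_2\gamma,\ z_4),\qquad\gamma\in\operatorname{Im}\mathbf H.$$
Indeed, this map changes $m_{12}-m_{34}$ by $2\gamma\operatorname{Re}m_{24}$. It changes $\operatorname{Re}m_{13}$ by $\operatorname{Re}((m_{12}-m_{34})\gamma)-|\gamma|^2\operatorname{Re}m_{24}$, and it fixes the other three real parts.

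We can therefore arrange $m_{22}=1$ and $m_{23}=m_{24}=\operatorname{Re}m_{21}=0$. Then $M=v^*v+z^*z$ with $v=(p,1,0,0)$ and $z=(z_1,0,z_3,z_4)$. Multiplying $z$ on the left by a unit, we make $z_3,z_4$ imaginary. Now (5) reads $p=z_3\times z_4$ and $z_1\perp z_3,z_4$.

Consider the vectors $v+qz$ with $q\perp z_3,z_4$. If $p\ne0$, then $q,z_1\in\mathbf R[p]$, and (5) for $v+qz$ reduces to
$$p+\operatorname{Im}(qz_1)=|q|^2p.$$
This is a circle in the plane $\mathbf R[p]$. If $p=0$, every such $q$ with $qz_1$ real is a solution. This includes $\mathbf R\bar z_1$, and all such $q$ if $z_1=0$. So $V_M$ contains infinitely many points of $X$, and $\dim(L\cap V_M)\ge3$.

*Necessity.* Call a real subspace $T\subset\mathbf H^n$ *admissible* if $\mathbf P(T)=X(L)$ for some 1-exact $L$. We prove the classification together with the following statement, by induction on $n$.

$(\ast)$ *An admissible $T\subset\mathbf H^n$ is equivalent to $\mathbf R^m\oplus T_0$, with $m\ge0$ and $T_0$ large.*

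For $n=1$ this is clear. Assume it for $n-1$.

(i) Let $L\subset\mathrm{Herm}(n,\mathbf H)$ be 1-exact, and take its data at a manifold point. By Proposition 2 and Lemma 1, $W$ is 1-exact and $X(W)=\mathbf P(T)$. So $T=\mathbf R^m\oplus T_0$ as in $(\ast)$. Fullness says that for general $t\in T$
$$\varphi(h(t))\equiv\zeta t\pmod T\quad\text{for some }\zeta\in\mathbf H.\tag{6}$$
A shear adds $\eta t^*$ to $\zeta$. If $T$ has codimension at most 3, then $W=U$ and (a) holds.

Suppose that $T$ has codimension at most 1 in $T'=\mathbf C^c\oplus\mathbf H^r$, with $c\ge2$. Then $W=L[T']$, and (6) holds modulo $T'$ for general $t\in T'$. Write $\zeta=\zeta_1+j\zeta_2$ with $\zeta_i\in\mathbf C$. Both $\zeta_2t_1$ and $\zeta_2t_2$ are linear functions of $h(t)$, hence sesquilinear forms on the complex space $T'$. It follows that $\zeta_2$ is an antilinear function of $t$. By a dimension count, every antilinear function on $\mathbf H^{n-1}$ is the $j$-component of some $\eta t^*$. After a shear, $\varphi$ therefore takes values in $T'$. This gives (b).

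In the remaining cases $T=\mathbf R\oplus B$, where $B=\mathbf R^{m-1}\oplus T_0$ is not of the form $\mathbf C^c\oplus\mathbf H^r$, $c\ge0$. Write $t=(t_1,b)$. Let $\Phi(t)$ be the imaginary part of the first coordinate of $\varphi(h(t))$. Then (6) gives
$$t_1\varphi(h(t))-\Phi(t)t\in T\qquad(t\in T).\tag{7}$$
Suppose first that $\Phi$ vanishes on $B$. Then $\Phi=t_1D$ with $D$ linear, and $\varphi(h(t))\equiv D(t)t$. Hence $L=L[E]$ for
$$E=\{(\lambda+\overline{D(t)},\,t):\lambda\in\mathbf R,\ t\in T\}.$$
Since $t_1$ is real on $E$, this space is equivalent to some $\mathbf R\oplus E'$. In the new coordinates, $x_0$ is a manifold point with tangent space $E'$. So $E'$ is admissible, and (c) follows from $(\ast)$.

Suppose next that $\Phi$ does not vanish on $B$. By (7), $\Phi(b)b\in B$, and $\Phi(qb)=|q|^2\Phi(b)$. Thus for general $b$, left multiplication by a nonzero imaginary quaternion preserves $B\cap\mathbf Hb$, which must have even dimension. Among the remaining $B$, this happens only when $m=1$ and $B$ has codimension 2 in $\mathbf H^{n-2}$. The two normals of $B$ are $\mathbf H$-independent, since otherwise $B$ is equivalent to $\mathbf C\oplus\mathbf H^{n-3}$. So
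$$B=\operatorname{Im}\mathbf H\oplus\operatorname{Im}\mathbf H\oplus\mathbf H^{n-4}.$$
Put $t=(1,b_1,b_2,y)$. By (7), each $\langle\Phi(t),b_i\rangle$ is a linear function of $h(t)$. In particular it has no cubic terms. So the quadratic part of $\Phi$ is $\kappa\,b_1\times b_2$ for a constant $\kappa\ne0$.

Let the linear part of $\Phi$ be $D_1b_1+D_2b_2+D_3y$. Then $\langle D_ib_i,b_i\rangle$ is a multiple of $|b_i|^2$. So $D_i$ is scalar plus skew, that is, $D_ib_i=\operatorname{Im}(\eta_i\bar b_i)$. Likewise $\langle D_3y,b_1\rangle$ is a linear function of $\bar b_1y$, so $D_3y=\operatorname{Im}(\eta_3y^*)$. A shear thus removes the linear and constant parts of $\Phi$. Rescaling the first coordinate of $\mathbf H^n$ makes $\kappa=1$.

By (7), $L$ is now spanned by the matrices $z^*z$ with
$$z=(\lambda+b_1\times b_2,\ 1,\ b_1,\ b_2,\ y),\qquad\lambda\in\mathbf R.$$
These satisfy (5). Since $\operatorname{codim}L=\operatorname{codim}T+\operatorname{codim}W=5+2$, we have (d).

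(ii) We now prove $(\ast)$ for $n$. Let $\mathbf P(T)=X(L)$, where $L$ is one of (a)–(d). Suppose that the values on $T$ of some $\mathbf H$-linear functional form a real line. Then $T$ is equivalent to $\mathbf R\oplus T'$, with $T'$ admissible as in (i), and induction applies. So assume that there is no such functional.

By Lemma 2, whenever $L^\perp$ contains a form of rank two, the image of $T$ in the corresponding quotient $\mathbf H^2$ is equivalent to $\mathbf C^2$. The image of $X$ in $\mathbf{HP}^1$ is then a 2-sphere. This excludes (c) with $m\ge2$, where one such image is a circle. It also excludes (d), where the coordinates 2 and 3 give a 3-sphere. Case (c) with $m=1$ is contained in (a) or (b).

In case (a), if $L$ is the whole algebra then $T$ has codimension at most 3. Otherwise $T$ has codimension at most 6. A real isotropic subspace of a quaternionic form of signature $(p,q)$ has codimension at least $4\max(p,q)$. So the nonzero forms in $L^\perp$ have rank two. Hence $L\subset L[\mathbf C^2\oplus\mathbf H^{n-2}]$, a space of codimension 2, and we are in case (b).

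In case (b), $\bar t_it_j\in\mathbf C$ on $T$ for $i,j\le c$. After a complex change of coordinates and a left multiplication, $T$ contains vectors whose first $c$ coordinates form the rows of a diagonal matrix $\operatorname{diag}(1,q_2,\dots,q_c)$, with $q_i\neq0$. Polarizing against the first two of them shows that $T\subset T'=\mathbf C^c\oplus\mathbf H^{n-c}$. If $L=L[T']$, comparing dimensions shows that $T$ has codimension at most 1 in $T'$, as required.

Otherwise $\mathbf P(T)$ has codimension at most 1 in $\mathbf P(T')$. So $T$ has codimension at most 2 in $T'$ and is not a complex hyperplane. It is isotropic for an indefinite complex Hermitian form on $T'$, namely the equation of $L$. That form must have signature $(1,1)$, and $T$ must be maximal isotropic. Consequently the form is $\operatorname{Im}(\bar fg)$ and $T=\{f,g\in\mathbf R\}$, for complex linear functionals $f,g$.

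On $\mathbf H^{n-c}$ the form is quaternionic Hermitian. Both of its complex indices of inertia there are even, hence zero. So a nonzero real combination of $f$ and $g$ vanishes on $\mathbf H^{n-c}$. It extends to an $\mathbf H$-linear functional that is real on $T$, contrary to our assumption. This completes the induction.

(iii) Let $L$ be $k$-exact with $k\ge2$. In (i), every nonzero intersection of $T$ with a fibre has dimension at least $k$. Hence $m=0$, and either $T$ has codimension at most $4-k$, or $k=2$ and $T=\mathbf C^c\oplus\mathbf H^r$. The first two cases of (i) give the last assertion. ⋄

## 6 Interpretation in terms of quadratic mappings

To $D\in\mathrm{Herm}(n,\mathbf H)$ attach the quadratic form $q_D(z)=zDz^*$ on $\mathbf H^n$. To $D\in\mathrm{Herm}(3,\mathbf O)$ attach the form
$$q_D(\rho,s)=\langle D,(\rho^2,\rho s,h(s))\rangle\quad\text{on }\mathbf R\oplus\mathbf O^2=\mathbf R^{17}.$$
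In both cases the underlying quadratic map is onto the positive semidefinite elements of rank at most one. For the octonions this is [F, Proposition 21].

Let $D_1,\dots,D_m$ be linearly independent, with no nonzero linear combination in $\bar\Omega$. Then $L=\{D_1,\dots,D_m\}^\perp$ meets $\Omega$. Let $\Gamma$ be the common zero set of the forms $q_{D_i}$.

**Proposition 4** *The space $L$ is exact if and only if, whenever $q_D\ge0$ on $\Gamma$, there are real $\lambda_i$ with $D-\sum\lambda_iD_i\in\bar\Omega$. If $L$ is $k$-exact, the image of $\Gamma$ under any $k+1$ forms $q_D$ is a convex cone.*

**Proof** The dual cone of $L_+$ is $\bar\Omega+L^\perp$, which gives the first statement. The second is Proposition 1. ⋄

Thus Theorem 1 lists all strictly feasible systems of octonionic equations that satisfy the S-lemma. The first case beyond the eight equations allowed in [F] has a short answer.

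**Proposition 5** *For $V=\mathrm{Herm}(3,\mathbf O)$ and $m=9$, the space $L$ is exact if and only if $\det(\sum\lambda_iD_i)\equiv0$ and the $D_i$ do not all lie in one line.*

**Proof** Sufficiency is case (C). Conversely, since $\dim L=18$, Theorem 1 shows that $L$ is of type (C) or split. If it is split with $W=U$, then $L^\perp\subset S$, where the determinant vanishes. Otherwise $\dim W=9$, and $T$ is maximal isotropic for the form of the symmetric involution spanning $W^\perp$. Then $T^\perp$ is isotropic too, and the determinant vanishes on $L^\perp=T^\perp\oplus W^\perp$. Finally, if $L^\perp\subset U$, then $W$ is spanned by one positive definite matrix. So $X=\{x_0\}$ and $L$ is not exact. ⋄

For example, any nine independent Hermitian matrices with zero diagonal and entries in $\mathbf H\omega$ satisfy these conditions. Case (d) of Theorem 2 gives the following constrained form of the theorem of Dines.

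**Proposition 6** *Let $n\ge4$, and let $\Gamma\subset\mathbf H^n$ be defined by*
$$\operatorname{Im}(\bar z_1z_2)=\operatorname{Im}(\bar z_3z_4),\qquad\operatorname{Re}(\bar z_iz_j)=0\quad(i=1,2;\ j=3,4).$$
*The image of $\Gamma$ under any two quaternionic Hermitian forms is a convex cone.*

## 7 Concluding remarks

For strictly feasible homogeneous equations, we have determined the $k$-exact subspaces of the exceptional algebra for all $k\ge0$, and those of every simple Euclidean Jordan algebra for all $k\ge1$. We have not listed the $G$-orbits within the families. The case $k=0$ for $\mathrm{Herm}(n,\mathbf H)$, $n\ge4$, is left open. Proposition 2 still applies there, but $X(W)$ need no longer equal $\mathbf P(T)$, and the induction of Section 5 depends on this equality.

## References

[AKW] C. J. Argue, F. Kılınç-Karzan and A. L. Wang, *Necessary and sufficient conditions for rank-one-generated cones*, Math. Oper. Res., vol. 48, pp. 100–126 (2023).

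[Ba] J. C. Baez, *The octonions*, Bull. Amer. Math. Soc., vol. 39, pp. 145–205 (2002).

[B] A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., vol. 13, pp. 189–202 (1995).

[BSV1] G. Blekherman, G. G. Smith and M. Velasco, *Sums of squares and varieties of minimal degree*, J. Amer. Math. Soc., vol. 29, pp. 893–913 (2016).

[BSV2] G. Blekherman, R. Sinn and M. Velasco, *Do sums of squares dream of free resolutions?*, SIAM J. Appl. Algebra Geom., vol. 1, pp. 175–199 (2017).

[CDRS] V. Chandrasekaran, T. Duff, J. I. Rodriguez and K. Shu, *Lagrangian dual sections: a topological perspective on hidden convexity*, arXiv:2510.06112.

[D] L. L. Dines, *On the mapping of quadratic forms*, Bull. Amer. Math. Soc., vol. 47, pp. 494–498 (1941).

[FK] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, 1994.

[F] L. Faybusovich, *Jordan-algebraic approach to convexity theorems for quadratic mappings*, SIAM J. Optim., vol. 17, pp. 558–576 (2006). Numbering refers to the preprint of December 2005.

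[GH] P. Griffiths and J. Harris, *Algebraic geometry and local differential geometry*, Ann. Sci. École Norm. Sup., vol. 12, pp. 355–452 (1979).

[Hs] R. Hartshorne, *Local Cohomology*, Lecture Notes in Math. 41, Springer, 1967.

[Ha] F. R. Harvey, *Spinors and Calibrations*, Academic Press, 1990.

[H1] R. Hildebrand, *Spectrahedral cones generated by rank 1 matrices*, J. Global Optim., vol. 64, pp. 349–397 (2016).

[H2] R. Hildebrand, *Semidefinite descriptions of low-dimensional separable matrix cones*, Linear Algebra Appl., vol. 429, pp. 901–932 (2008).

[LT] Y. Luan and T.-Y. Tam, *Planar convexity of isotropy orbits via cohomology and common zeros*, arXiv:2611.02575.

[P] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., vol. 23, pp. 339–358 (1998).

[V] È. B. Vinberg, *The theory of convex homogeneous cones*, Trans. Moscow Math. Soc., vol. 12, pp. 340–403 (1963).

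[Yi] P. Y. H. Yiu, *Quadratic forms between spheres and the non-existence of sums of squares formulae*, Math. Proc. Cambridge Philos. Soc., vol. 100, pp. 493–504 (1986).

[Yo] I. Yokota, *Realizations of involutive automorphisms σ and G^σ of exceptional linear Lie groups G, Part I*, Tsukuba J. Math., vol. 14, pp. 185–223 (1990).

[Z] F. L. Zak, *Tangents and Secants of Algebraic Varieties*, Amer. Math. Soc., 1993.
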